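# THE p-VARIATION OF THE EMPIRICAL PROCESS: LOWER BOUNDS AND A PHASE TRANSITION FOR THE SPEED OF CONVERGENCE IN LAW

Claude

*Autonomous unpublished manuscript*

Let $\alpha_n$ be the uniform empirical process, $B$ a Brownian bridge, and $2<p<\infty$. Huang and Dudley showed that the best coupling of $\alpha_n$ and $B$ in $p$-variation norm has error of order $n^{-(p-2)/(2p)}$. We ask how far this rate can be improved for the statistic $\|\alpha_n\|_{(p)}$ itself. Let $\gamma(p)$ be the supremum of those $\gamma$ for which the $L^1$ Wasserstein distance between the laws of $\|\alpha_n\|_{(p)}$ and $\|B\|_{(p)}$ is $O(n^{-\gamma})$. We show that for some $p_*\in(2,3)$, $\gamma(p)=1/2$ when $p>p_*$, whereas $\gamma(p)<1/2$ when $p<p_*$. As $p\downarrow2$, $\gamma(p)\sim\frac12(p-2)\log\frac1{p-2}$. For all but countably many $p$, $\gamma(p)=\min(1/2,\,p/2-d(p))$, where $d(p)$ is a mean box dimension of the set of points at which the $p$-variation of $B$ splits additively.

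*AMS subject classifications.* Primary 60F17, 62G30; secondary 60G17.
*Key words and phrases.* Brownian bridge, $p$-variation, Skorokhod embedding, Wasserstein distance.

## 1. Introduction.

Let $F_n$ be the empirical distribution function of $n$ independent $U[0,1]$ variables, let $\alpha_n(t):=\sqrt n(F_n(t)-t)$, and let $B$ be a Brownian bridge. For a real function $f$ on a set $I\subset\mathbb R$, let $v_p(f,I)$ be the supremum of $\sum|f(t_i)-f(t_{i-1})|^p$ over finite increasing sequences in $I$. We omit $I$ when it is the whole domain, and put $\|f\|_{(p)}:=v_p(f)^{1/p}$. Throughout, $2<p<\infty$.

Dudley [3] proved that $\alpha_n$ converges in law to $B$ in $p$-variation norm. Norvaiša and Račkauskas [13] treated partial sums. Huang and Dudley [6] found the speed: for a suitable coupling, and constants depending only on $p$,

$$P\big(\|\alpha_n-B\|_{(p)}>xn^{-(p-2)/(2p)}\big)\le Ce^{-cx},\qquad x>0. \tag{1.1}$$

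They also observed that the $n$ jumps of $\alpha_n$ force $\|\alpha_n-B\|_{(p)}\ge n^{-(p-2)/(2p)}$ under every coupling.

That lower bound concerns paths. It does not limit the accuracy with which the law of $\|B\|_{(p)}$ approximates that of the statistic $\|\alpha_n\|_{(p)}$. The jumps do not prevent the Kolmogorov–Smirnov statistic from converging at the rate $n^{-1/2}$. Let

$$w_n(p):=\inf E\big|\|\alpha_n\|_{(p)}-\|B\|_{(p)}\big|,\qquad \gamma(p):=\sup\{\gamma: w_n(p)=O(n^{-\gamma})\},$$

the infimum being over all couplings. Then (1.1) gives $\gamma(p)\ge(p-2)/(2p)$. We know of no earlier improvement of this, and of no earlier upper bound for $\gamma(p)$. For the divergence of the variation at $p=2$, see Taylor [16], Qian [14] and Lewko and Lewko [12]. Put

$$\lambda(p):=\tfrac12(p-2)\log\frac1{p-2}.$$

**THEOREM 1.** (a) *There is a $p_*\in(2,3)$ such that $\gamma(p)=1/2$ for $p>p_*$, while $(p-2)/2<\gamma(p)<1/2$ for $2<p<p_*$.*

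(b) *Let $0<\eta<1$. If $p$ is close enough to $2$, then for all $n\ge n_0(p,\eta)$,*

$$n^{-(1+\eta)\lambda(p)}\le E\|B\|_{(p)}-E\|\alpha_n\|_{(p)}\le w_n(p)\le n^{-(1-\eta)\lambda(p)}. \tag{1.2}$$

Thus near $p=2$ the exponent supplied by (1.1) can be multiplied by $(2+o(1))\log\frac1{p-2}$, and by no more.

By (1.1) and Fernique's theorem, $\|\alpha_n\|_{(p)}$ and $\|B\|_{(p)}$ have exponentially small tails, uniformly in $n$. Also, $w_n(p)$ is the $L^1$ distance between their distribution functions. If $k_n(p)$ is the supremum distance between those functions, it follows for $n\ge2$ that

$$w_n(p)\le Ck_n(p)\log n+\frac Cn,\qquad |Ev_p(\alpha_n)-Ev_p(B)|\le C(\log n)^{p-1}w_n(p)+\frac Cn. \tag{1.3}$$

So no Berry–Esseen bound for $\|\alpha_n\|_{(p)}$ can have an exponent larger than $\gamma(p)$. In particular, none of order $n^{-1/2}$ holds for $p<p_*$.

The obstruction is a random set. Call $t\in[a,b]$ a *cut point* of $f$ on $[a,b]$ if

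$$v_p(f,[a,b])=v_p(f,[a,t])+v_p(f,[t,b]).$$

Let $\mathcal C_p(f,[a,b])$ be the set of cut points, and $\mathcal C_p:=\mathcal C_p(B,[0,1])$. Let $N_p(n)$ be the number of intervals $[(i-1)/n,i/n]$, $1\le i\le n$, that meet $\mathcal C_p$, and put

$$d(p):=\limsup_{n\to\infty}\frac{\log EN_p(n)}{\log n}.$$

**THEOREM 2.** *The function $d$ is nonincreasing, $d(p)<1$, and $1-d(p)\sim\lambda(p)$ as $p\downarrow2$. For every $p>2$,*

$$\min\big(\tfrac12,\tfrac p2-d(p)\big)\le\gamma(p)\le\min\big(\tfrac12,\tfrac p2-d(p+)\big). \tag{1.4}$$

*In particular, the two bounds agree for all but countably many $p$.*

We do not find the value of $p_*$ or prove that $d$ is continuous. Apart from (1.2), our lower bounds for $w_n(p)$ are proved along subsequences, which is what the definition of $\gamma(p)$ requires.

Section 2 gives deterministic facts about cut points. Sections 3 and 4 estimate the size of $\mathcal C_p$ for $p$ near 2. Section 5 replaces the Komlós–Major–Tusnády coupling used in [6] by an embedding which exploits the invariance of $v_p$ under time changes. Section 6 shows that $\gamma(p)\le1/2$, and Section 7 finishes the proofs.

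## 2. Cut points and p-variation.

In this section $f$ is continuous on a compact interval $I$, with $v_q(f)<\infty$ for some $1\le q<p$. We write $v(J)$ or $v[a,b]$ for its $p$-variation on $J=[a,b]$, and $f(J):=f(b)-f(a)$. Over adjacent intervals $v$ is superadditive and $v^{1/p}$ is subadditive. Moreover,

$$v(J)\le v_q(f,J)\operatorname{osc}(f,J)^{p-q}. \tag{2.1}$$

Hence $v[a,b]$ is continuous in $(a,b)$.

Maximizing partitions of finite sequences were studied by Butkus and Norvaiša [1], whose removal of redundant points is close in spirit to Lemma 2 below. We begin with a quadrangle inequality of the kind familiar in dynamic programming.

**LEMMA 1.** *If $a\le a'\le b\le b'$, then $v[a,b]+v[a',b']\le v[a,b']+v[a',b]$.*

**PROOF.** We may assume $a'<b$. Take partitions $P$ of $[a,b]$ and $Q$ of $[a',b']$. Choose an interval $[x,y]$ of $Q$ such that $(x,y]$ contains a point of $P$. Let $s$ be the first such point and $z$ its predecessor in $P$, so that $z\le x<s\le y$.

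Partition $[a',b]$ by following $Q$ up to $x$ and $P$ from $s$. Partition $[a,b']$ by following $P$ up to $z$, any partition of $[z,y]$, and $Q$ from $y$. If $\xi_1,\xi_2,\xi_3$ are the increments over $[z,x],[x,s],[s,y]$, it is then enough to show that

$$|\xi_1+\xi_2|^p+|\xi_2+\xi_3|^p\le|\xi_2|^p+v[z,y].$$

If $\xi_1\xi_2\le0$, this follows from $|\xi_1+\xi_2|^p\le|\xi_1|^p+|\xi_2|^p$. The case $\xi_2\xi_3\le0$ is symmetric. Otherwise the three signs agree, and by convexity the left side is at most $|\xi_2|^p+|\xi_1+\xi_2+\xi_3|^p$. □

Define the *defect* $\delta(a,t,b):=\delta_f(a,t,b):=v[a,b]-v[a,t]-v[t,b]\ge0$.

**LEMMA 2.** *The defect at $t$ does not decrease when $[a,b]$ is enlarged, and*

$$\delta(a,t,b)=\max_{a\le x\le t\le y\le b}\big\{|f(y)-f(x)|^p-v[x,t]-v[t,y]\big\}. \tag{2.2}$$

*In particular, a cut point on an interval is a cut point on each subinterval containing it.*

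**PROOF.** Monotonicity is Lemma 1 with $a'=t$ or $b=t$. The expression in braces is at most $\delta(x,t,y)\le\delta(a,t,b)$. Conversely, any partition of $[a,b]$ has an interval $[x,y]$ containing $t$. Its sum is at most $v[a,x]+|f(y)-f(x)|^p+v[y,b]$, and superadditivity gives (2.2). □

The set $\mathcal C_p(f,I)$ is closed and contains the endpoints of $I$. The closures of its complementary intervals will be called its *gaps*.

**LEMMA 3.** *Let $p<p'<\infty$.*

(a) *Each gap $J$ of $\mathcal C_p(f,I)$ has $v(J)=|f(J)|^p$, and $v(I)=\sum_J|f(J)|^p$.*

(b) $\mathcal C_{p'}(f,I)\subset\mathcal C_p(f,I)$.

(c) *Let $x_1\ge x_2\ge\cdots$ be the numbers $|f(J)|$ for the gaps of $\mathcal C_{p'}(f,I)$. If at most $K$ intervals of a finite partition $\{I_j\}$ of $I$ meet $\mathcal C_{p'}(f,I)$, then*

$$v(I)-\sum_j|f(I_j)|^p\ge\Big(1-\frac p{p'}\Big)\sum_{i>2K}x_i^p.$$

**PROOF.** (a) By Lemma 2, $v$ is additive over any finite partition formed from cut points. So a cut point on a gap $J$ is a cut point on $I$. The defect on $J$ is therefore positive at each interior point of $J$. By continuity, the points of a maximizing sequence of partitions of $J$ approach the endpoints uniformly, whence $v(J)=|f(J)|^p$.

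Given $\zeta>0$, we can partition $I$ by cut points so that each interval is a gap or has length at most $\zeta$. By (2.1), the total contribution of the intervals of the second kind tends to 0 with $\zeta$. This gives the formula for $v(I)$.

(b) If $t$ is interior to a gap $J=[a,b]$ of $\mathcal C_p(f,I)$, then

$$v_{p'}(f,[a,t])+v_{p'}(f,[t,b])\le(v[a,t]+v[t,b])^{p'/p}<|f(J)|^{p'}.$$

Now apply Lemma 2.

(c) Let $\theta:=p/p'$. Let $y_1\ge y_2\ge\cdots$ be the numbers $|f(J)|^p$ for the gaps of $\mathcal C_{p'}(f,I_j)$, and let $S:=\sum y_i\le v(I_j)$. By (a),

$$|f(I_j)|^p\le\Big(\sum y_i^{1/\theta}\Big)^\theta\le y_1^{1-\theta}S^\theta\le S-(1-\theta)\sum_{i\ge2}y_i.$$

By Lemma 2 and the proof of (a), a gap of $\mathcal C_{p'}(f,I)$ included in $I_j$ is a gap of $\mathcal C_{p'}(f,I_j)$. Now sum over $j$. Each $I_j$ meeting $\mathcal C_{p'}(f,I)$ causes at most two gaps to be omitted: its largest one, and one which starts in $I_j$ and extends beyond it. □

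## 3. The defect of Brownian motion for p near 2.

In this section and the next, $p=2+\varepsilon\le3$ and limits are taken as $\varepsilon\downarrow0$. Constants without a subscript $p$ do not depend on $\varepsilon$. Let $W$ be a two-sided Brownian motion with $W(0)=0$, and put

$$v(I):=v_p(W,I),\qquad u:=(Ev[0,1])^{1/p}.$$

Then $Ev(I)=u^p|I|^{p/2}$. Since $v_2(W,[0,1])=\infty$ a.s. (see [16]), we have $u\to\infty$.

We use Gaussian concentration in the following form ([9], Lemma 3.1). An a.s. finite supremum of absolute values of countably many jointly Gaussian centered variables, with variances at most $\sigma^2$, deviates from its median by more than $x$ with probability at most $2e^{-x^2/(2\sigma^2)}$. By duality in $\ell^p$ this applies to $v[0,1]^{1/p}$ with $\sigma=1$. Hence

$$P\big(|v[0,1]^{1/p}-u|>x\big)\le Ce^{-cx^2}. \tag{3.1}$$

For $s,t\ge0$ let

$$X_f(s,t):=|f(t)-f(-s)|^p-v_p(f,[-s,0])-v_p(f,[0,t]),$$

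and put

$$X:=X_W,\qquad Z(s,t):=\frac{|W(t)-W(-s)|}{\sqrt{s+t}},\qquad H:=\{(s,t)\in[0,1]^2:\max(s,t)\ge\tfrac12\}.$$

Taking expectations in (2.2) gives the equality below. Covering the square by the sets $2^{-j}H$ and scaling gives the inequality:

$$(2^{p/2}-2)u^p=E\max_{[0,1]^2}X\le2E\max_HX^+. \tag{3.2}$$

On $H$ we have $X\le\operatorname{osc}(W,[-1,1])^p-\min(v[-\frac12,0],v[0,\frac12])$. By (3.1) this bound is positive with probability at most $Ce^{-cu^2}$. So (3.2) and the Cauchy–Schwarz inequality give $\varepsilon\le Ce^{-cu^2}$. Consequently, for fixed $A$,

$$x^\varepsilon=1+O(e^{-cu^2})\quad(u^{-A}\le x\le u^A),\qquad x^p=x^2+O(e^{-cu^2})\quad(0\le x\le u^2). \tag{3.3}$$

Let $d\mu:=(s+t)^{-2}ds\,dt$ and $\psi(x):=x^3e^{-x^2/2}/(2\sqrt{2\pi})$. If $D$ is a finite union of nondegenerate compact rectangles in $[0,\infty)^2\setminus\{0\}$, then

$$P\big(\max_DZ>x\big)\sim\mu(D)\psi(x),\qquad x\to\infty. \tag{3.4}$$

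The version without absolute values, with $\psi/2$ in place of $\psi$, is Corollary 3.15 of Kabluchko [7], which rests on Chan and Lai [2]. Standardized increments are nonnegatively correlated, so their differences have variance at most 2. By concentration, exceedances of both signs then have probability at most $2e^{-(x-C)^2}$. This gives (3.4).

Put $\Lambda:=\psi(u)$. Call an event *negligible* if its probability is $O(e^{-(1+c)u^2/2})$ for some $c>0$. A union of polynomially many (in $u$) uniformly negligible events is negligible, and so has probability $o(\Lambda)$.

**LEMMA 4.** *Fix $A>0$ and $0<\rho<1$. The following event is negligible: there are intervals $I_1,I_2\subset[-1,1]$ with*

$$|I_i|\ge u^{-A},\qquad |W(I_i)|\ge(u-1)|I_i|^{1/2}\quad(i=1,2),\qquad |I_1\cap I_2|\le\rho(|I_1||I_2|)^{1/2}.$$

**PROOF.** For pairs satisfying the conditions on lengths and overlap, the variables $W(I_1)|I_1|^{-1/2}\pm W(I_2)|I_2|^{-1/2}$ have variance at most $2+2\rho$. By Lévy's modulus of continuity, the supremum of their absolute values has median $O(\sqrt{\log u})$. So it reaches $2u-2$ with probability at most $\exp(-(1+o(1))u^2/(1+\rho))$. □

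**LEMMA 5.** (a) *Off a negligible event, $X\le(s+t)(Z^2-u^2+1/u)$ on $H$.*

(b) *Fix a compact set $D\subset(0,1]^2$. Off a negligible event, $X\ge(s+t)(Z^2-u^2-1/u)$ at each point of $D$ where $Z\ge u$.*

**PROOF.** Fix $A\ge0$, let $K:=\lceil u^{2A+20}\rceil$, and divide $[-1,1]$ into cells $J$ of length $1/K$. By (3.1) and (3.3), the i.i.d. variables $\min(Kv(J),u^6)$ have mean $u^2+O(e^{-cu^2})$, and off a negligible event they all equal $Kv(J)$. By Hoeffding's inequality, their sum over a given run of cells deviates from its mean by more than $Ku^{-A-2}$ with probability at most $2e^{-u^4}$. So off a negligible event, uniformly over intervals $I\subset[-1,1]$,

$$\sum_{J\subset I}v(J)\quad\text{and}\quad\sum_{J\cap I\ne\emptyset}v(J)\quad\text{both equal}\quad u^2|I|+O(u^{-A-2}). \tag{3.5}$$

The first sum is at most $v(I)$. We may also assume $\operatorname{osc}(W,[-1,1])\le u^2$. Then (3.3), and (3.5) with $A=0$, prove (a).

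For (b), we may assume that $|W(I)|\le u^{-12}$ whenever $I\subset[-1,1]$ and $|I|\le u^{-30}$. Consider a partition of an interval $I\subset[-1,1]$ with mesh at most $u^{-30}$, and the cells for $A=0$. Only $O(u^{20})$ intervals of the partition fail to lie within a cell, and they contribute $O(u^{-4})$. By (3.5), the sum for this partition is at most $u^2|I|+O(u^{-2})$.

Now let $(s,t)\in D$ and $Z(s,t)\ge u$. Let $I'$ be a subinterval of $[-s,0]$ or $[0,t]$ with $|I'|\ge u^{-30}$. Apply Lemma 4 with $\rho^2=\max_D\{\max(s,t)/(s+t)\}$, and (3.5) with $A=30$. Off a negligible event we obtain

$$|W(I')|^p\le(u^2-u)|I'|,\qquad v(I')\ge(u^2-1)|I'|.$$

So no such $I'$ occurs in a partition of $[-s,0]$ or $[0,t]$ whose sum is within $u^{-30}$ of the supremum. The preceding paragraph now gives $v[-s,0]+v[0,t]\le u^2(s+t)+O(u^{-2})$, and (b) follows from (3.3). □

The exact identity in (3.2) now determines $\Lambda$.

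**LEMMA 6.** $\Lambda\sim\lambda(p)$ *as $p\downarrow2$.*

**PROOF.** Direct integration gives

$$\mu(H)=\int_H(s+t)\,d\mu=\log2,\qquad\int_{[0,1]^2}(s+t)\,d\mu=2\log2.$$

By (3.4), $E(\max_DZ^2-u^2+1/u)^+\sim2\mu(D)\Lambda$. A negligible event contributes $o(\Lambda)$ to $E\max_HX^+$, as one sees by truncating the oscillation of $W$ at $u^2$. Tile $H$ by small squares $D$ and apply Lemma 5(a). Letting the squares shrink, we get from (3.2) that

$$\limsup\Lambda^{-1}E\max_{[0,1]^2}X\le4\log2.$$

For the reverse inequality take finitely many disjoint closed squares $D_i\subset(0,1]^2$, and put $a_i:=\min_{D_i}(s+t)$. For fixed $y>0$, the event $\{\max_{D_i}Z^2>u^2+y/a_i+1/u\}$ has probability asymptotic to $\mu(D_i)\Lambda e^{-y/(2a_i)}$. By Lemma 5(b) it implies $\max X>y$, off a negligible event. The pairwise intersections of these events are negligible, by compactness and Lemma 4. Integrating in $y$, Fatou's lemma gives

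$$\liminf\Lambda^{-1}E\max_{[0,1]^2}X\ge2\sum_ia_i\mu(D_i).$$

The right side can be made arbitrarily close to $4\log2$.

The left side of (3.2) is asymptotic to $\varepsilon u^2\log2$. Hence $\psi(u)=\Lambda\sim\varepsilon u^2/4$. Taking logarithms gives $u^2\sim2\log(1/\varepsilon)$, and the lemma follows. □

## 4. Counting cut points.

We will show that a given point is covered by a gap at the rate $(1+o(1))\Lambda$ per unit of logarithmic scale. In this section $\|f\|:=v_p(f,[-1,1])^{1/p}$. If $\|f\|,\|g\|\le5u^2$ and $\|f-g\|=O(u^{-6})$, the mean value theorem shows that, uniformly on $[-1,1]$,

$$X_f-X_g=O(u^{-2}),\qquad\delta_f-\delta_g=O(u^{-2}). \tag{4.1}$$

Let $W_j(t):=2^{j/2}W(2^{-j}t)$ for $|t|\le1$, and $R_j:=\|W_j\|$. Let $W_j^{(k)}$ vanish on $[-2^{-k},2^{-k}]$ and have the same increments as $W_j$ on each of the two remaining intervals. It is independent of $W_{j+k}$, and

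$$\|W_j^{(k)}\|\le2R_j,\qquad\|W_j-W_j^{(k)}\|=2^{-k/2}R_{j+k}. \tag{4.2}$$

By (3.1), the event $R_j>u^2/2$ is negligible. Put $m:=\lceil16\log_2u\rceil$, so that $2^{-m/2}\le u^{-8}$.

**LEMMA 7.** *Let $0<\eta<1$. For $p$ close enough to $2$, $d(p)\le1-(1-\eta)\Lambda$.*

**PROOF.** Choose an integer $A$, and a finite union $D$ of closed rectangles in the interior of $H$, such that $(1-1/A)\mu(D)>(1-\eta)\log2$. Put $L:=Am$ and $\beta:=(1-\eta)\Lambda$.

For $0\le j\le L-m$, the event $\{\max_{2^{-j}D}Z^2>u^2+5/u\}$ has probability asymptotic to $\mu(D)\Lambda$. Increments belonging to different sets $2^{-j}D$ have correlations bounded away from 1. So by Lemma 4 these events have uniformly negligible pairwise intersections. Off a negligible event, the $j$th one implies $\delta_{W_j}(-1,0,1)\ge2/u$, by (2.2) and Lemma 5(b).

Let $G$ be the event that for some $0\le j\le L-m$ the function $g=W_j^{(L-j)}$ satisfies

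$$\|g\|\le2u^2,\qquad\delta_g(-1,0,1)\ge1/u.$$

Then $G$ is independent of $W_L$. By (4.1), (4.2) and Bonferroni's inequality,

$$P(G)\ge(1-o(1))(L-m)\mu(D)\Lambda.$$

Let $\Omega_i$ be the event that $\mathcal C_p(W_{iL},[-1,1])$ meets $[-2^{-L},2^{-L}]$. If $G$ occurs and $R_L\le u^2$, then $\Omega_0$ does not occur. Indeed, for $|t|\le2^{-L}$ we have $\delta_g(-1,2^jt,1)=\delta_g(-1,0,1)$, because $g$ is constant between $0$ and $2^jt$. So $\delta_{W_j}(-1,2^jt,1)>0$ by (4.1), and Lemma 2 applies.

To allow for large $R_L$, let $\phi(x):=1+e^{x-u^2}$. By (4.2) and (3.1), $R_0\le\xi+2^{-L/2}R_L$, where $\xi:=\|W_0^{(L)}\|$ is independent of $W_L$ and $Ee^\xi\le e^{Cu}$. Thus

$$E\big(1_{\Omega_0}\phi(R_0)\mid W_L\big)\le
\begin{cases}1-P(G)+e^{Cu+1-u^2},&R_L\le u^2,\\ 1+e^{Cu+R_L/2-u^2}\le\frac58\phi(R_L),&R_L>u^2.\end{cases}$$

For $p$ near 2 both bounds are at most $2^{-\beta L}\phi(R_L)$, since $\Lambda L\to0$ and $e^{Cu-u^2}=o(\Lambda)$. Iterating gives

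$$P(\Omega_0\cap\cdots\cap\Omega_{k-1})\le2^{-\beta Lk}E\phi(R_0).$$

By Lemma 2 it follows that $\mathcal C_p(W,[-1,1])$ meets $[-r,r]$ with probability at most $C_pr^\beta$, for all $r>0$.

Finally, take an interval $[(i-1)/n,i/n]$ with midpoint $t$, and let $\ell:=\min(t,1-t)/2$. The increments of $B$ on $[t-\ell,t+\ell]$ have density at most $\sqrt2$ with respect to Brownian increments. By Lemma 2 and scaling, the interval meets $\mathcal C_p$ with probability at most $C_p(n\ell)^{-\beta}$. Summing over $i$ gives $EN_p(n)=O(n^{1-\beta})$. □

For the opposite bound we find points that no long interval covers efficiently. If $\|B\|_{(p)}\le5u^2$, let $S_r$ be the set of $t\in[0,1]$ such that

$$v_p(B,I)-|B(I)|^p\ge u^{-2}|I|^{p/2}\quad\text{for all intervals } I \text{ with } t\in I\subset[0,1],\ |I|\ge r. \tag{4.3}$$

Otherwise let $S_r:=\emptyset$. Write $|S_r|$ for its Lebesgue measure.

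**LEMMA 8.** *Let $0<\eta<1$. For $p$ close enough to $2$ there is a $c_p>0$ such that $E|S_r|\ge c_pr^{(1+\eta)\Lambda}$ for $0<r\le1$.*

**PROOF.** Fix $t_0\in[0,1]$. We bound $P(t_0\in S_r)$ below, uniformly in $t_0$. Put $I_0:=[-t_0,1-t_0]$ and $\widetilde W(t):=W(t)-tW(I_0)$. We may take $B(t)=\widetilde W(t-t_0)-\widetilde W(-t_0)$.

Let $g_j:=W_j^{(m)}$, and let $\mathcal E_j$ be the event that $\|g_j\|>u^2$ or $\max_HX_{g_j}>-1/u$. By (4.1) and Lemma 5(a), off a negligible event $\mathcal E_0$ implies $\max_HZ^2>u^2-5/u$. Thus

$$P(\mathcal E_j)=P(\mathcal E_0)\le(1+o(1))\Lambda\log2.$$

Let $k:=m+\lceil\log_2(1/r)\rceil$, $\kappa:=(1+\eta/2)\Lambda\log2$, and $G_j:=\bigcap_{j\le i\le k}\mathcal E_i^c$. As in the local lemma of Erdős and Lovász [4], downward induction shows that $P(\mathcal E_j\mid G_{j+1})\le\kappa$ for $j\le k$. Indeed, $\mathcal E_j$ is independent of $G_{j+m}$, so

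$$P(\mathcal E_j\cap G_{j+1})\le P(\mathcal E_j)P(G_{j+m})\le P(\mathcal E_j)(1-\kappa)^{-m}P(G_{j+1}),$$

and $m\kappa\to0$.

The event $F:=\{|g_0(I_0)|\le u^{-6}\}$ has probability at least $cu^{-6}$ and is independent of $G_m$. Hence

$$P(F\cap G_0)\ge(cu^{-6}-m\kappa)P(G_m)\ge c_p(1-\kappa)^k\ge c_p'r^{(1+\eta)\Lambda}.$$

The event $R_{k+m}\le u^2$ is independent of $F\cap G_0$ and has probability at least $1/2$. It remains to show that $t_0\in S_r$ when all three events occur.

By (4.2), $R_k\le2u^2$, and for $j<k$,

$$R_j\le u^2+2^{-m/2}R_{j+m}\le u^2+2^{-1/2}R_{j+1}.$$

So $R_j\le4u^2$ for all $j\le k$. Then $\|W_j-g_j\|\le4u^{-6}$ for $j\le k-m$, and in particular $|W(I_0)|\le5u^{-6}$. For these $j$, the function $\widetilde W_j(t):=2^{j/2}\widetilde W(2^{-j}t)$ therefore satisfies $\|\widetilde W_j-g_j\|\le14u^{-6}$. It follows that $\|B\|_{(p)}\le5u^2$ and, by (4.1), that $X_{\widetilde W_j}\le-1/(2u)$ on $H$.

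If $I=[t_0-s,t_0+t]\subset[0,1]$ has length at least $r$, then $(s,t)\in2^{-j}H$ for some $j\le k-m$. Hence

$$v_p(B,I)-|B(I)|^p\ge2^{-jp/2}/(2u)\ge u^{-2}|I|^{p/2}.\qquad\square$$

By Lemma 3(a), $S_{1/n}$ meets no gap of $\mathcal C_p$ of length $1/n$ or more. So $|S_{1/n}|\le3N_p(n)/n$. Lemmas 6, 7 and 8 now give $1-d(p)\sim\lambda(p)$. By Lemma 3(b), $d$ is nonincreasing, and therefore $d(p)<1$ for every $p>2$. This proves the first sentence of Theorem 2.

## 5. An embedding of the empirical process.

From now on $p>2$ is fixed and constants may depend on it. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.

The embedding of a compensated Poisson process in Brownian motion, by waiting for successive rises of a fixed size, is known; see Khoshnevisan [8]. Here the sizes are adjusted along the way, so that the embedding ends very near time 1.

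**LEMMA 9.** *Let $0<\eta<1/4$. For all large $n$ one can couple $\alpha_n$, $B$ and a random set $\Pi$, with $\{0,1\}\subset\Pi\subset[0,1]$ and at most $2n+3$ points, so that*

$$E\big|\|\alpha_n\|_{(p)}-v_p(B,\Pi)^{1/p}\big|=O(n^{\eta-1/2}).$$

*Moreover, w.o.p., $\Pi$ has mesh at most $n^{\eta-1}$, and no interval of length $1/n$ contains more than $n^\eta$ of its points.*

**PROOF.** Let $W$ be a Brownian motion and $B(t):=W(t)-tW(1)$. Put

$$m:=\lceil n^{\eta/2}\rceil,\qquad n':=n+1+m,\qquad\beta_k:=m^{1/4}(n'-k)^{-1/2},\qquad T_0:=0.$$

For $k=1,\dots,n+1$, let $h_k^2$ be the point of $[(1-\beta_k)/n',(1+\beta_k)/n']$ nearest to the *proposed value* $(1-T_{k-1})/(n'-k+1)$. Let $T_k$ be the first time at which $W$ exceeds its minimum since $T_{k-1}$ by $h_k$, and let $\sigma_k$ be the time of that minimum. Write

$$W(\sigma_k)=W(T_{k-1})-h_ke_k,\qquad T_k=T_{k-1}+h_k^2\tau_k.$$

By scaling and the strong Markov property, the pairs $(e_k,\tau_k)$ are i.i.d., each independent of the path up to $T_{k-1}$. By Lévy's theorem on reflected Brownian motion ([15], Chapter VI), $e_k$ is standard exponential and $\tau_k$ has the law of the exit time from $(-1,1)$. In particular, $E\tau_k=1$ and $\tau_k$ has all moments.

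As long as all earlier proposed values have been accepted, the $k$th one equals

$$\frac1{n'}\prod_{j<k}\Big(1+\frac{1-\tau_j}{n'-j}\Big).$$

By the Marcinkiewicz–Zygmund and Markov inequalities, w.o.p. we have, for all $k\le n+1$,

$$\tau_k\le m^{1/10},\qquad\Big|\sum_{j<k}\frac{1-\tau_j}{n'-j}\Big|\le m^{1/5}(n'-k)^{-1/2}.$$

The product is then $1+o(\beta_k)$ uniformly in $k$, so every proposed value is accepted. In that case

$$1-3m/n\le T_n\le\sigma_{n+1}\le T_{n+1}\le1. \tag{5.1}$$

With $h:=n^{-1/2}$, the range allowed for $h_k$ ensures that always

$$\sum_k(h_k-h)^2=O(m/n),\qquad\sum_k|h_k^2-h^2|=O(mh). \tag{5.2}$$

Let $\Gamma_k:=e_1+\cdots+e_k$. The variables $U_k:=\Gamma_k/\Gamma_{n+1}$, $k\le n$, are uniform order statistics, and we define $\alpha_n$ from them. Consider the following sequences, indexed by $0\le i\le2n+1$:

$$\begin{aligned}
(t_i)&:=(0,\sigma_1,T_1,\dots,\sigma_n,T_n,\sigma_{n+1}),\\
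(s_i)&:=(0,U_1,U_1,\dots,U_n,U_n,1),\\
(y_i)&:=h\,(0,-\Gamma_1,1-\Gamma_1,\dots,n-1-\Gamma_n,n-\Gamma_n,n-\Gamma_{n+1}).
\end{aligned}$$

The numbers $a_i:=y_i-s_iy_{2n+1}$ are $0,\alpha_n(U_1-),\alpha_n(U_1),\dots,\alpha_n(U_n),0$. Since $\alpha_n$ is monotone between its jumps, $\|(a_i)\|_{(p)}=\|\alpha_n\|_{(p)}$.

We claim that $\|(y_i-W(t_i))\|_{(p)}$ and $\|(t_i-s_i)\|_{(p)}$ are $O(mh)$ in $L^2$. Lépingle's inequality [11] states that $E\|(M_k)\|_{(p)}^2\le C_p\sup_kEM_k^2$ for martingales when $p>2$. Apply it, with (5.2), to

$$W(T_k)-h(k-\Gamma_k)=\sum_{j\le k}(h_j-h)(1-e_j)$$

and to the first sum in

$$T_k-k/n=\sum_{j\le k}h_j^2(\tau_j-1)+\sum_{j\le k}(h_j^2-h^2).$$

The second sum has total variation $O(mh)$. Also $U_k-k/n=-h\alpha_n(U_k)$, and $E\|\alpha_n\|_{(p)}^2$ is bounded. The odd indices introduce corrections $h_k-h$ and $T_k-\sigma_k\le h_k^2\tau_k$, and a correction $1/n$ at the last index. These are controlled by $\|(x_i)\|_{(p)}\le2(\sum x_i^2)^{1/2}$. The claim follows.

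Let $\Pi:=\{t_i\wedge1:0\le i\le2n+1\}\cup\{1\}$. When (5.1) holds,

$$a_i-B(t_i)=(y_i-W(t_i))+(t_i-s_i)W(1)+s_i(W(1)-y_{2n+1}).$$

The first two sequences have expected $p$-variation norm $O(mh)$. The third has norm at most

$$|y_{2n+1}-W(t_{2n+1})|+\operatorname{osc}(W,[1-3m/n,1]).$$

Appending the time 1 changes the norm of $(B(t_i))$ by at most $\operatorname{osc}(B,[1-3m/n,1])$. These quantities also have mean $O(mh)$. The event where (5.1) fails is handled by $v_p(B,\Pi)\le v_p(B)$ and the Cauchy–Schwarz inequality. This proves the first assertion.

The bound on the mesh follows from (5.1) and $\tau_k\le m^{1/10}$. Finally, w.o.p. every $m$ consecutive $\tau_k$ have sum at least $m/2$. Then $T_{k+m}-T_k>1/n$ for all $k\le n+1-m$, which gives the last assertion. □

## 6. The exponent is at most 1/2.

The error in Lemma 9 is too large to detect a bias of order $n^{-1/2}$. For that we use an exact embedding, averaged over the sample size.

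**LEMMA 10.** *For every $p>2$, $\limsup_n\sqrt n\,(Ev_p(B)-Ev_p(\alpha_n))>0$. Consequently, by* (1.3), $\gamma(p)\le1/2$.

**PROOF.** Run the construction of Section 5 with $h_k=h$ for all $k\ge1$, where now $h\downarrow0$ is a free parameter. For $n\ge1$, if $\Gamma_n<n<\Gamma_{n+1}$, let $\rho_n$ be the first zero of $W$ after $T_n$. Otherwise let $\rho_n:=\infty$. Put $\rho_0:=0$. The construction starts afresh at each finite $\rho_n$. Let $V(t):=v_p(W,[0,t])$, and let $V_n^*$ be the $p$-variation of the *skeleton*

$$W(0),\ W(\sigma_1),\ W(T_1),\ \dots,\ W(T_n),\ W(\rho_n).$$

The excursions of $W$ above its running minimum, indexed by depth, form a Poisson process. Its characteristic measure $\mathbf n$ gives mass $1/a$ to heights at least $a$ ([15], Chapter XII). Weight paths by $\exp(-\text{elapsed time}/2)$. Then a descent by $x$ with no rise of size $h$ has weight $e^{-x\coth h}$, and rises of size $h$ occur with weight $dx/\sinh h$; see also Lehoczky [10]. So the measure $e^{-\rho_n/2}dP$ has mass

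$$\pi_n=\frac{n^nz^n}{n!},\qquad z:=\frac h{\sinh h}e^{-h\coth h}=e^{-1-h^2/2+O(h^4)}.$$

After normalization, it makes $\Gamma_1/n,\dots,\Gamma_n/n$ uniform order statistics, for which $V_n^*=(nh^2)^{p/2}v_p(\alpha_n)$. Put

$$\mathcal I:=Ev_p(B)\int_0^\infty t^{p/2}e^{-t/2}(2\pi t)^{-1/2}\,dt.$$

If the lemma were false, Stirling's formula and a Riemann sum with mesh $h^2$ would give

$$hE\sum_ne^{-\rho_n/2}V_n^*\ge\mathcal I-o(h).$$

We will contradict this by proving

$$hE\sum_ne^{-\rho_n/2}V(\rho_n)=\mathcal I+o(h), \tag{6.1}$$

$$hE\sum_ne^{-\rho_n/2}\big(V(\rho_n)-V_n^*\big)\ge ch. \tag{6.2}$$

*Proof of* (6.1). For $T_k\le t<T_{k+1}$, call $\min_{[T_k,t]}W$ the *current minimum*. Together with $W$ it forms a strong Markov process. Let $E_t$ denote expectation given its state at time $t$, and let $\ell$ be the local time of $W$ at 0. By Fubini's theorem and the Markov property,

$$\mathcal I=E\int e^{-t/2}V(t)\,d\ell(t)=E\int e^{-t/2}e^{-|W(t)|}\,dV(t).$$

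Likewise the left side of (6.1) equals $E\int e^{-t/2}G_h(t)\,dV(t)$, where

$$G_h(t):=hE_t\sum_{\rho_n>t}e^{-(\rho_n-t)/2}.$$

The classical identity $\sum_{n\ge0}n^n(ye^{-y})^n/n!=1/(1-y)$, $0\le y<1$, with $y=h\coth h-h$, gives

$$g_h:=h\sum_{n\ge0}\pi_n=\frac h{1+h-h\coth h}=1+\frac h3+O(h^2).$$

Let $\theta\ge t$ be the first time at which the current minimum is positive. The first $\rho_n>t$ is the first zero after $\theta$, so

$$G_h(t)=g_hE_te^{-(\theta-t)/2-W(\theta)}.$$

If $W(t)\ge h$, then $\theta=t$ and $G_h(t)=g_he^{-W(t)}$. If $W(t)<h$, then $W\le h$ on $[t,\theta]$ and $W(\theta)>0$. In this case optional stopping for $e^{W(s)-s/2}$ gives

$$G_h(t)=g_h\Big(e^{W(t)}-2E_t\big[e^{-(\theta-t)/2}\sinh W(\theta)\big]\Big).$$

In both cases $|G_h(t)-e^{-|W(t)|}|\le Ch$.

Suppose $W(t)<0$. Then $W(\theta)/h$ is the overshoot over 0 of a random walk with steps $1-e_k$. The ascending ladder heights of this walk are uniform on $(0,1)$. So by the renewal theorem its mean overshoot tends to $1/3$ as its starting point tends to $-\infty$ ([5], Chapters XI and XII).

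Apply this at the first time $\theta'=T_k>t$ with $W(T_k)\ge-\sqrt h$. For small $h$, both $\theta'$ and $\theta$ lie between the first passage times after $t$ to $-\sqrt h$ and to $h$. They therefore converge to the first zero after $t$, and

$$E_t\big[e^{-(\theta-t)/2}W(\theta)/h\big]\to e^{W(t)}/3.$$

We conclude that, boundedly and wherever $W(t)\ne0$,

$$h^{-1}\big(G_h(t)-e^{-|W(t)|}\big)\to\tfrac13\operatorname{sgn}(W(t))\,e^{-|W(t)|}.$$

The limit is odd in $W$, whereas $V$ is even, and $E\int e^{-t/2}dV(t)<\infty$. So (6.1) follows once we know that $dV$ a.s. does not charge the zeros of $W$.

To check this, fix $a>0$ and write $V(t)=V(a)+v_p(W,[a,t])+\delta_W(0,a,t)$ for $t\ge a$. The measure generated by the second term depends only on the increments after $a$. Since $W(a)$ is independent of these and has a continuous law, this measure a.s. does not charge $\{W=0\}$.

By (2.2), the third term generates an atomless measure carried by times $t$ at which the maximum in (2.2) is attained with $y=t$. At such a time, for some $x\le a$, we have $|W(t)-W(x)|\ge|W(y)-W(x)|$ for all $y\in[a,t]$. Thus $W(t)$ is the maximum or minimum of $W$ on $[a,t]$. Almost surely only the first zero after $a$ has this property. Letting $a\downarrow0$ proves (6.1).

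*Proof of* (6.2). All terms are nonnegative, and $h\sum_{1\le nh^2\le2}\pi_n\ge c$. So it suffices to show, for $1\le nh^2\le2$ and under the normalized weighted measure, that $V(\rho_n)-V_n^*\ge ch$ with probability at least $c$.

Choose a maximizing partition of the skeleton. Its increments alternate in sign, and its peaks are at times $T_k$, $0\le k\le n$. Each of its rises equals the oscillation of the skeleton on the corresponding interval, and so is at least $h$.

For $2<q<p$ the variables $v_q(\alpha_n)$ and $1/v_p(\alpha_n)$ are tight. As in (2.1), it follows that with probability at least $3/4$ the largest increment of the partition is at least some $c_0>0$ in absolute value. The first and the last descent of the skeleton are each at least $h/4$ with probability $(1-1/(4n))^n\ge3/4$. Suppose these three events occur, and let $T_k$ be the higher endpoint of the largest increment.

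We claim that the descent $b$ of the skeleton after $T_k$ is at least $h/4$. Otherwise $0<k<n$ and $W(T_{k+1})>W(T_k)$. If the next partition point is not $\sigma_{k+1}$, then replacing $T_k$ by $T_{k+1}$ increases the sum. If it is $\sigma_{k+1}$, then $b$ lies between two rises $a,a'\ge h$. Merging the three increments increases the sum, because $(a+a'-b)^2>a^2+a'^2+b^2$. This proves the claim.

Given the skeleton, the excursions during its descents form a Poisson process. Its characteristic measure is $\mathbf n$, restricted to heights below $h$ and weighted by $\exp(-\text{duration}/2)$. With probability tending to $1-e^{-1/4}$, an excursion of height at least $h/2$ therefore occurs within the first $h/4$ of the descent after $T_k$. Then $W$ reaches $W(T_k)+h/4$ before the next skeleton time. Moving the partition point there increases the sum by at least $c_0^{p-1}h/4$. This proves (6.2). □

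## 7. Sampling the bridge.

Use the coupling of Lemma 9, and let

$$\Delta_n:=E\big(\|B\|_{(p)}-v_p(B,\Pi)^{1/p}\big).$$

The variable inside this expectation is nonnegative. Hence

$$\Delta_n-O(n^{\eta-1/2})\le E\|B\|_{(p)}-E\|\alpha_n\|_{(p)}\le w_n(p)\le\Delta_n+O(n^{\eta-1/2}). \tag{7.1}$$

We will pass between norms and variations by

$$\frac{x^p-y^p}{px^{p-1}}\le x-y\le\frac{x^p-y^p}{x^{p-1}},\qquad0\le y\le x,\ x>0. \tag{7.2}$$

Let $\nu_p(r)$ be the number of gaps of $\mathcal C_p$ of length at least $r$. Since $d(p)<1$, the set $\mathcal C_p$ is a.s. Lebesgue null. An interval counted by $N_p(n)$ either contains an endpoint of a gap of length at least $1/n$, or is covered up to a null set by shorter gaps. Thus

$$\nu_p(1/n)\le N_p(n)\le4\nu_p(1/n)+n\sum_{|J|<1/n}|J|,$$

the sum being over gaps. Grouping gaps by dyadic lengths, we see that $E\nu_p(r)=O(r^{-\beta})$ with $0<\beta<1$ implies $EN_p(n)=O(n^\beta)$. Therefore

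$$\limsup_{r\downarrow0}\frac{\log E\nu_p(r)}{\log(1/r)}=d(p). \tag{7.3}$$

**PROOF OF THEOREM 2.** Only (1.4) remains. Let $\eta$ be small. By Fernique's theorem and the small ball estimate for the supremum norm, w.o.p.

$$n^{-\eta}\le\|B\|_{(p)}\le n^\eta,\qquad|B(I)|\le n^\eta|I|^{1/2-\eta}\quad\text{for all intervals }I\subset[0,1].$$

Move each point of $[0,1]$ to the first point of $\Pi$ at or after it. This map is nondecreasing, and w.o.p. it changes $B$ by at most $\kappa:=n^{3\eta-1/2}$. Then $v_p(B,\Pi)\ge\sum_J((|B(J)|-2\kappa)^+)^p$, the sum being over the gaps of $\mathcal C_p$. By Lemma 3(a),

$$v_p(B)-v_p(B,\Pi)\le2p\kappa\sum_{|J|\ge1/n}|B(J)|^{p-1}+\sum_{|J|<1/n}|B(J)|^p.$$

Sum over dyadic lengths, using $E\nu_p(r)=O(r^{-d(p)-\eta})$. With (7.2) we get

$$\Delta_n\le n^{O(\eta)}\big(n^{-1/2}+n^{d(p)-p/2}\big)$$

for large $n$. By (7.1) this proves the first inequality in (1.4).

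For the second, let $p'>p$ and $d':=d(p')$. By Lemma 10 it is enough to prove $\gamma(p)\le p/2-d'$ when $p/2-d'<1/2$, and then let $p'\downarrow p$. In this case $d'>1/2$. By (7.3) there are arbitrarily small $r$ with $E\nu_{p'}(r)\ge r^{-d'+\eta}$. For these $r$ take

$$n:=\lfloor r^{-(d'-\eta)/(d'+3\eta)}\rfloor,\qquad\text{so that}\quad n^{-1-O(\eta)}\le r\le n^{-1}.$$

By the small ball estimate, w.o.p. $B$ has oscillation at least $r^{1/2+\eta}$ on every interval of length $r$. By Lemma 3(a), each gap $J$ counted by $\nu_{p'}(r)$ then has $|B(J)|\ge r^{1/2+\eta}$.

Take a partition attaining $v_p(B,\Pi)$. By Lemma 9, w.o.p. at most $K:=(n^\eta+1)N_{p'}(n)$ of its intervals meet $\mathcal C_{p'}$. So by Lemma 3(c), w.o.p.

$$v_p(B)-v_p(B,\Pi)\ge(1-p/p')\,r^{p/2+p\eta}\big(\nu_{p'}(r)-2K\big).$$

Here $EK=O(n^{d'+2\eta})=o(r^{-d'+\eta})$. Since $\nu_{p'}(r)\le1/r$, the exceptional event changes its mean by $o(1)$. Thus (7.2) gives $\Delta_n\ge n^{d'-p/2-O(\eta)}$ for infinitely many $n$. For small $\eta$ this dominates the error in (7.1). Letting $\eta\downarrow0$ gives $\gamma(p)\le p/2-d'$. □

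**PROOF OF THEOREM 1.** (a) The function $p-2d(p)$ is strictly increasing and tends to 0 as $p\downarrow2$. For $p\ge5/2$ it is at least $p-2d(5/2)$, which exceeds 1 for some $p<3$. Hence

$$p_*:=\inf\{p>2:p-2d(p)\ge1\}$$

belongs to $(2,3)$. For $p>p_*$, (1.4) gives $\gamma(p)=1/2$. For $p<p'<p_*$, it gives

$$\frac{p-2}2<\frac p2-d(p)\le\gamma(p)\le\frac p2-d(p')<\frac12.$$

(b) The last inequality in (1.2) follows from Theorem 2, and the middle one is immediate. For the first, use Lemma 9 with its parameter equal to $1/8$. A partition attaining $v_p(B,\Pi)$ has at most $2n+2$ intervals. Those which meet $S_r$ and have length at least $r$ have total length at least $|S_r|-(2n+2)r$. By superadditivity and (4.3),

$$v_p(B)-v_p(B,\Pi)\ge u^{-2}r^{(p-2)/2}\big(|S_r|-(2n+2)r\big)^+.$$

The right side vanishes unless $\|B\|_{(p)}\le5u^2$. Put $\beta:=(1+\eta/2)\Lambda$. For $p$ near 2, (7.2) and Lemma 8 give

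$$\Delta_n\ge c_pr^{(p-2)/2}\big(c_pr^\beta-(2n+2)r\big).$$

Choose $r$ so that $(2n+2)r^{1-\beta}=c_p/2$. Then for all large $n$,

$$\Delta_n\ge c_p'\,n^{-(\beta+(p-2)/2)/(1-\beta)}.$$

By Lemma 6, $(\beta+(p-2)/2)/(1-\beta)\sim(1+\eta/2)\lambda(p)$ as $p\downarrow2$. The error in (7.1) is $O(n^{-3/8})$, so (1.2) follows. □
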